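\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\avg}{\operatorname{avg}}
\newenvironment{pf}{\par\noindent{\bf Proof.}}{\hfill$\square$\par\medskip}

\title{The time needed to improve on the Lasso\\ under extended restricted eigenvalue conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the restricted eigenvalue condition $SRE(q,s,c_0)$ with $2<q<\infty$ and $c_0\ge2$, the known Lasso bounds for the root prediction error and the $\ell_q$ error both grow like $s^{1-1/q}$ in the sparsity $s$. We reach the optimal powers $s^{1/2}$ and $s^{1/q}$ in time $\exp(s^{2/q}\polylog p)$. If sparse PCA with a negative spike has its conjectured subexponential hardness, then no algorithm running in time $\exp(s^{2/q-\epsilon})$ lowers the power $1-1/q$ at all. The prediction algorithm needs no restricted eigenvalue condition of order $s$. For standardized Gaussian designs with bounded variance inflation factors and $n\gtrsim s\log(2ep/s)$, it attains the rate of best subset selection in time $\exp((1+s^2/n)\polylog p)$, and the exponent $s^2/n$ is optimal under the same hypothesis.
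\end{abstract}

\section{Introduction}

Consider the linear model $y=X\beta^*+\xi$, where $X\in\R^{n\times p}$, $\xi\sim N(0,\sigma^2I_n)$, and $\beta^*$ has at most $s$ non-zero entries or is close to such a vector. Write
\[
\|z\|_n=\|z\|_2/\sqrt n,\qquad L=\log(2ep/s),\qquad \lambda_0=\sigma\sqrt{L/n}.
\]
For $s$-sparse $\beta^*$, best subset selection gives $\|X(\hat\beta-\beta^*)\|_n\lesssim s^{1/2}\lambda_0$ on every design \cite{raskutti2011}, but it examines $\binom ps$ supports. The Lasso \cite{tibshirani1996} and Slope \cite{bogdan2015} run in polynomial time. Bellec, Lecu\'e and Tsybakov \cite{bellec2018} proved that they reach the same rate under Restricted Eigenvalue (RE) conditions, and that no estimator has a worst-case $\ell_q$ error of smaller order than $s^{1/q}\lambda_0$. Zhou \cite{zhou2021} introduced the conditions $SRE(q,s,c_0)$, $2\le q\le\infty$, based on the $q$-ratio constrained minimal singular values of \cite{zhou2019}. Under these conditions, \cite{zhou2021} bounds both the root prediction error and the $\ell_q$ error of the Lasso by a multiple of $s^{1-1/q}\lambda_0$, with a parallel result for Slope.

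For $q>2$, however, both bounds miss the optimal rates by a power of $s$. We ask how much computation it takes to remove this loss. The table gives the answer in units of $\lambda_0$, for fixed $2<q<\infty$, $c_0\ge7$ and an RE constant bounded away from zero.

\begin{center}
\begin{tabular}{llll}
\hline
Running time & Root prediction error & $\ell_q$ error & \\
\hline
polynomial & $s^{1-1/q}$ & $s^{1-1/q}$ & attained \cite{zhou2021}\\
$\exp(s^{2/q-\epsilon})$ & $s^{1-1/q-\epsilon}$ & $s^{1-1/q-\epsilon}$ & impossible under Hypothesis \ref{hyp}\\
$\exp(s^{2/q}\polylog p)$ & $s^{1/2}$ & $s^{1/q}(1+\sqrt L/c_0)$ & attained (Section 3)\\
\hline
\end{tabular}
\end{center}

Hypothesis \ref{hyp} is the conjectured hardness of sparse PCA with a negative spike. If it holds, extra time buys no power of $s$ in the worst case until the threshold $\exp(s^{2/q})$, where the optimal powers become available at once. The $\ell_q$ rate is exactly minimax when $c_0\gtrsim\sqrt L$. For constant $c_0$, we show that the extra $\sqrt L$ cannot be removed from the general oracle inequality.

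The prediction result needs much less than $SRE(q,s,c_0)$. It uses an inequality that can be checked in polynomial time and that holds for every normalized design of mutual coherence $\mu$. Classical guarantees based on coherence stop at $s\approx1/\mu$. We obtain the rate of best subset selection for \emph{every} $s$ in time $\exp((1+\mu^2s^2)\polylog p)$, given a polynomial bound on $\|\beta^*\|_1/\lambda_0$. The vector $\beta^*$ need not be identifiable. For Gaussian designs with bounded variance inflation factors, no bound on $\beta^*$ is needed and the time is $\exp((1+s^2/n)\polylog p)$. The Lasso handles this class when $n\gtrsim s^2\log p$, and \cite{buhai2024,kelner2024} give evidence that polynomial time does not suffice when $n\ll s^2$. In that range we know of no earlier general guarantee with running time $p^{o(s)}$.

Several ingredients are borrowed. Contrast vectors, penalized $\ell_1$ recovery and a related pursuit algorithm are due to Juditsky and Nemirovski \cite{juditsky2011}, whose results cover the case $q=\infty$. We combine them with Maurey's sampling argument \cite{pisier1981}, which has been used to design enumeration algorithms, for example in \cite{barman2015}. Running times of the same shape are known for sparse PCA \cite{ding2024}, for certifying restricted isometry \cite{ding2021}, for planted sparse vectors \cite{guruswami2024} and for $2\to q$ norms \cite{barak2012}. Our reduction builds on those of \cite{bresler2018,buhai2024,kelner2024}, which regress one coordinate on the others. We regress a guessed signed sum of many coordinates, which gives the tight exponents.

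Section 2 treats prediction and Section 3 treats $\ell_q$ estimation. Section 4 contains the lower bounds, Section 5 discusses the conditions and Gaussian designs, and Section 6 concludes.

\section{Recentered Lasso estimator}

Throughout, $p\ge2$ and $1\le s\le p$. For $v\in\R^p$, let $v_1^\sharp\ge\dots\ge v_p^\sharp$ be its sorted absolute entries. Put $\|v\|_{q,s}=\|(v_1^\sharp,\dots,v_s^\sharp)\|_q$ and $\sigma_s(v)_1=\sum_{j>s}v_j^\sharp$. The map $H_s$ keeps $s$ entries of largest absolute value and sets the others to zero. We write $q'$ for the conjugate exponent of $q$. Constants $C,c$ are absolute, $C_q$ depends only on $q$, and they may change from line to line.

Algorithms are given $s$, $\sigma$ and the design constants in their assumptions. We work in the real-number model and count a convex program as solvable in time polynomial in its size. Stated running times omit factors polynomial in $n$, $p$ and $\log(1/\delta)$, where $\delta\in(0,1)$ is the failure probability.

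\begin{definition}[\cite{zhou2021}]
The design satisfies $SRE(q,s,c_0)$ if $\max_j\|Xe_j\|_n\le1$ and
\[
\theta_q(s,c_0):=\min\Big\{\frac{\|Xv\|_n}{\|v\|_q}:\ v\ne0,\ \|v\|_1\le(1+c_0)s^{1-1/q}\|v\|_q\Big\}>0 .
\]
\end{definition}

Suppose that $0<\theta\le\theta_q(s,c_0)$ and $\mu=s^{1/q-1}/(1+c_0)$. Considering vectors inside and outside the cone separately gives
\begin{equation}
\|v\|_q\le\theta^{-1}\|Xv\|_n+\mu\|v\|_1\qquad\text{for all }v\in\R^p. \tag{$R_q$}
\end{equation}
This implies $(R_\infty)$ with the same constants, and $\theta\le1$ because $e_1$ lies in the cone. In this section we assume only $(R_\infty)$, with arbitrary $\theta\in(0,1]$ and $\mu>0$. Put $A=X/(\theta\sqrt n)$ and $\bar y=y/(\theta\sqrt n)$. We start with three elementary lemmas. The first is the duality argument of \cite{juditsky2011}.

\begin{lemma}\label{dual}
If $(R_q)$ holds and $\|a\|_{q'}\le1$, there is $w(a)\in\R^n$ with $\|w(a)\|_2\le1$ and $\|a-A^Tw(a)\|_\infty\le\mu$.
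\end{lemma}
\begin{pf}
For all $v$ we have $\langle a,v\rangle\le\|Av\|_2+\mu\|v\|_1$. The right side is the support function of the compact convex set $A^TB_2^n+\mu B_\infty^p$, so $a$ belongs to this set.
\end{pf}

Let $W$ have columns $w(e_1),\dots,w(e_p)$, each found by a convex program, and put
\begin{equation}\label{E}
E=I_p-W^TA,\qquad\text{so that}\qquad \max_{i,j}|E_{ij}|\le\mu .
\end{equation}

\begin{lemma}\label{top}
Let $1\le q<\infty$. If $\Ex e^{tZ_j}\le e^{t^2/2}$ for all $t\in\R$ and $j\le p$, then $\Ex\|Z\|_{q,s}\le C_qs^{1/q}\sqrt L$. Independence is not required.
\end{lemma}
\begin{pf}
With $t=\sqrt{2L}$ we have $\|Z\|_{q,s}\le s^{1/q}t+(\sum_j(|Z_j|-t)_+^q)^{1/q}$. Since $P(|Z_j|>t+x)\le2e^{-L}e^{-x^2/2}$ for $x\ge0$, the sum has expectation at most $C_qpe^{-L}\le C_qs$. Jensen's inequality finishes the proof.
\end{pf}

\begin{lemma}\label{thr}
For all $\beta,e\in\R^p$, $\|H_s(\beta+e)-\beta\|_1\le\sigma_s(\beta)_1+3\|e\|_{1,s}$. If $\beta$ is $s$-sparse, then $\|H_s(\beta+e)-\beta\|_\infty\le2\|e\|_\infty$.
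\end{lemma}
\begin{pf}
Let $S$ and $T$ index the $s$ largest entries of $\beta$ and of $\beta+e$. The $\ell_1$ error equals $\|e_T\|_1+\sigma_s(\beta)_1+\|\beta_S\|_1-\|\beta_T\|_1$. The inequality $\|(\beta+e)_S\|_1\le\|(\beta+e)_T\|_1$ gives $\|\beta_S\|_1-\|\beta_T\|_1\le2\|e\|_{1,s}$. Now let $\beta$ be $s$-sparse. If $\beta_j\ne0$ and $j\notin T$, some $i\in T$ has $\beta_i=0$. Then $|\beta_j+e_j|\le|e_i|$, so $|\beta_j|\le2\|e\|_\infty$.
\end{pf}

Correcting a guess $b$ by $W^T(\bar y-Ab)$ leaves the bias $E(b-\beta^*)$. When $\mu s$ is large, this bias is too big for the correction to make progress. Our observation is that it can take only a small number of essentially different values, so we may try all of them. Let
\[
m=\lceil512\mu^2s^2\log(4p)\rceil,\qquad
\mathcal M=\Big\{\frac1m\sum_{l=1}^mJ_l:\ J_l\in\{0,\pm e_1,\dots,\pm e_p\}\Big\}.
\]
Given an $s$-sparse center $b_0$, a radius $R>0$ and an integer $I\ge1$, put $R_i=2^{-i}R$, $\mathcal L_0=\{b_0\}$ and
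\[
\mathcal L_{i+1}=\big\{H_s\big(b+W^T(\bar y-Ab)+R_iE\nu\big):\ b\in\mathcal L_i,\ \nu\in\mathcal M\big\},\qquad 0\le i\le I .
\]
The list $\mathcal L=\mathcal L_0\cup\dots\cup\mathcal L_{I+1}$ consists of $s$-sparse vectors, and
\begin{equation}\label{size}
|\mathcal L|\le2(2p+1)^{m(I+1)}\le\exp\big(CI(1+\mu^2s^2\log p)\log p\big).
\end{equation}
The following result is deterministic, so $b_0$ and $R$ may depend on the data.

\begin{theorem}\label{list}
Assume $(R_\infty)$ and $\|b_0-\beta^*\|_1\le R$. Let $\zeta=W^T\xi/(\theta\sqrt n)$ and $\Delta=\sigma_s(\beta^*)_1+3\|\zeta\|_{1,s}$. Then
\[
\min_{b\in\mathcal L}\|b-\beta^*\|_1\le\max(4\Delta,R_I).
\]
If $\beta^*$ is $s$-sparse, then also $\min_{b\in\mathcal L}\|b-\beta^*\|_\infty\le4\|\zeta\|_\infty+R_I/s$.
\end{theorem}
\begin{pf}
Suppose that $i\le I$, $b\in\mathcal L_i$, and $h=\beta^*-b$ satisfies $\|h\|_1\le R_i$. Take independent $J_1,\dots,J_m\in\{0,\pm e_1,\dots,\pm e_p\}$ with mean $h/R_i$, and let $\nu$ be their average. By \eqref{E} and Hoeffding's inequality,
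\[
P\Big(\|E(R_i\nu-h)\|_\infty>\frac{R_i}{16s}\Big)\le2p\exp\Big(-\frac m{512\mu^2s^2}\Big)\le\frac12 .
\]
Fix $\nu\in\mathcal M$ outside this event. Since $b+W^T(\bar y-Ab)=\beta^*-Eh+\zeta$, the list $\mathcal L_{i+1}$ contains a vector
\begin{equation}\label{step}
b'=H_s(\beta^*+\zeta+e)\qquad\text{with}\qquad\|e\|_\infty\le R_i/(16s).
\end{equation}
Lemma \ref{thr} gives $\|b'-\beta^*\|_1\le\Delta+3R_i/16$, which is at most $R_{i+1}$ if $R_i\ge4\Delta$.

Let $i^*$ be the first index $i\le I$ with $R_i<4\Delta$, or $I$ if there is none. By induction, $\mathcal L_{i^*}$ contains a vector within $\ell_1$ distance $R_{i^*}\le\max(4\Delta,R_I)$ of $\beta^*$. For the second claim, apply \eqref{step} with $i=i^*$, and use $\Delta\le3s\|\zeta\|_\infty$ and Lemma \ref{thr}.
\end{pf}

The data may not tell us which member of the list is close to $\beta^*$, but for prediction this does not matter. We run a Lasso centered at each member and keep the best objective value:
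\begin{equation}\label{est}
(\hat b,\hat\beta)\in\mathop{\arg\min}_{b\in\mathcal L,\ \beta\in\R^p}\ \|y-X\beta\|_n^2+2\lambda\|\beta-b\|_1,
\qquad\lambda=C_0\sigma\sqrt{\frac{L+\log(1/\delta)}n},
\end{equation}
where $C_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{pred}
Assume $\max_j\|Xe_j\|_n\le1$ and $(R_\infty)$, and let $I=\lceil\log_2(2+R\theta/(s\lambda))\rceil$. The estimator \eqref{est} is computed in time $\exp(CI(1+\mu^2s^2\log p)\log p)$. With probability at least $1-\delta$, for all $\beta^*\in\R^p$, all $s$-sparse $b_0$ and all $R>0$ with $\|b_0-\beta^*\|_1\le R$,
\begin{equation}\label{oracle}
\|X(\hat\beta-\beta^*)\|_n^2+2\lambda\|\hat\beta-\hat b\|_1\le\frac{73\lambda^2s}\theta+24\lambda\sigma_s(\beta^*)_1 .
\end{equation}
\end{theorem}
\begin{pf}
Let $P_T$ be the projection onto the span of the columns indexed by $T$, and put $\Gamma=\max_{|T|\le3s}\|P_T\xi\|_n$. There are at most $(ep/s)^{3s}$ such sets, and $z\mapsto\|W^Tz\|_{1,s}$ is $s$-Lipschitz. Gaussian concentration, a union bound and Lemma \ref{top} therefore show that
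\begin{equation}\label{event}
\Gamma\le\lambda\sqrt s/2\qquad\text{and}\qquad\|\zeta\|_{1,s}\le s\lambda/\theta
\end{equation}
with probability at least $1-\delta$. We work on this event.

Let $b\in\mathcal L$ attain $D=\min_{b\in\mathcal L}\|b-\beta^*\|_1$. Put $\hat D=\|\hat\beta-\hat b\|_1$ and $h=\hat\beta-\beta^*$. Comparing $(\hat b,\hat\beta)$ with $(b,\beta^*)$ in \eqref{est} gives
\[
\|Xh\|_n^2+2\lambda\hat D\le\tfrac2n\xi^TXh+2\lambda D .
\]
Write $h=(\hat b-b)+g$, so that $\|g\|_1\le D+\hat D$. Let $g'$ be the average of $s$ independent vectors, each equal to $\|g\|_1\operatorname{sign}(g_j)e_j$ with probability $|g_j|/\|g\|_1$ (take $g'=0$ if $g=0$). The vector $h'=\hat b-b+g'$ is $3s$-sparse. With expectations over $g'$ only, the column normalization gives
\begin{equation}\label{transfer}
\Ex h'=h,\qquad\Ex\|Xh'\|_n\le\|Xh\|_n+(D+\hat D)/\sqrt s .
\end{equation}
A similar use of sampling appears in \cite{oliveira2016}. Since $\frac1n\xi^TXh=\frac1n\Ex\,\xi^TXh'\le\Gamma\,\Ex\|Xh'\|_n$, we obtain $\|Xh\|_n^2+\lambda\hat D\le\lambda\sqrt s\|Xh\|_n+3\lambda D$. Hence
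\begin{equation}\label{basic}
\|Xh\|_n^2+2\lambda\hat D\le\lambda^2s+6\lambda D .
\end{equation}
Finally, $R_I\le s\lambda/\theta$, so Theorem \ref{list} gives $D\le12s\lambda/\theta+4\sigma_s(\beta^*)_1$. As $\theta\le1$, this proves \eqref{oracle}. The time bound follows from \eqref{size}.
\end{pf}

\section{Penalized contrast estimator}

In this section $2\le q<\infty$, and $SRE(q,s,c_0)$ holds with $c_0\ge2$. Fix $0<\theta\le\theta_q(s,c_0)$ and put
\[
\rho=\frac1{1+c_0},\qquad\mu=\rho s^{1/q-1},\qquad r=s^{1/q}\big(\sqrt L+\rho L\big).
\]
We keep $A$, $\bar y$, $W$ and $E$ from Section 2. The plan is to replace the Euclidean norm in $(R_q)$ by a seminorm whose Gaussian mean is only of order $r$. The key step is to find a small net for
\[
\mathcal T=\{W^Tz+Ev:\ \|z\|_2\le1,\ \|v\|_q\le1,\ \|v\|_1\le s^{1-1/q}\}.
\]
The change of measure below is modeled on the standard proof of the dual Sudakov inequality \cite{ledoux1991}.

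\begin{lemma}\label{net}
One can draw a random set $\mathcal U\subset\R^p$ of at most $e^{C_qr^2}\log(2/\delta)$ points, at polynomial cost per point, with the following property. With probability at least $1-\delta/2$, every point of $\mathcal T$ is within $\|\cdot\|_{q,s}$-distance $1/60$ of $\mathcal U$.
\end{lemma}
\begin{pf}
Let $\Psi$ be the bound in Lemma \ref{top}. Put $\epsilon_0=1/180$, $m_0=8\Psi^2/\epsilon_0^2$ and $m_1=\lceil\rho^2m_0\rceil$. Fix $x=W^Tz+Ev\in\mathcal T$. Let $\pi$ be the law on $\{\pm e_1,\dots,\pm e_p\}$ that puts mass $s^{1/q-1}|v_j|$ on $\operatorname{sign}(v_j)e_j$ and spreads the remaining mass uniformly over all $2p$ points. Under $P_{z,v}$, let $G\sim N(z,I_n/m_0)$ and $J_1,\dots,J_{m_1}\sim\pi$ be independent, and set
\[
Y=W^TG+\frac{s^{1-1/q}}{m_1}\sum_{l=1}^{m_1}EJ_l .
\]
Then $Y$ has mean $x$. By \eqref{E} and Hoeffding's lemma, each coordinate of $Y-x$ is subgaussian with variance proxy $1/m_0+\rho^2/m_1\le2/m_0$. Lemma \ref{top} and Markov's inequality give $P_{z,v}(\|Y-x\|_{q,s}\le\epsilon_0)\ge1/2$.

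We have $\|\pi\|_q\le s^{1/q-1}+(2p)^{1/q-1}\le2s^{-1/q'}$. By Jensen's inequality, the Kullback--Leibler divergence of $\pi$ from the uniform law is at most
\[
\log(2p)+q'\log\|\pi\|_q\le\log(8p/s)\le2L .
\]
Thus $\mathrm{KL}(P_{z,v}\|P_{0,0})\le m_0/2+2m_1L$. For any event $F$, $\mathrm{KL}(P\|Q)\ge P(F)\log(1/Q(F))-\log2$. Therefore
\[
P_{0,0}(\|Y-x\|_{q,s}\le\epsilon_0)\ge e^{-\Lambda}\quad\text{for all }x\in\mathcal T,\qquad\Lambda:=m_0+4m_1L+2\le C_qr^2 .
\]
A maximal subset of $\mathcal T$ with pairwise distances above $2\epsilon_0$ has at most $e^\Lambda$ points, because the $\epsilon_0$-balls around them are disjoint. Let $\mathcal U$ consist of $\lceil e^\Lambda(\Lambda+\log(2/\delta))\rceil$ independent copies of $Y$ under $P_{0,0}$. With probability at least $1-\delta/2$ it meets each of these balls, and then it is a $3\epsilon_0$-net.
\end{pf}

For $u\in\mathcal U$, choose an $s$-sparse $a_u$ with $\|a_u\|_{q'}\le1$ and $\langle a_u,u\rangle=\|u\|_{q,s}$. Define the seminorm
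\[
N(z)=\max\Big\{\min_{z'\in\R^n}\big(\|W^T(z-z')\|_{q,s}+\|z'\|_2\big),\ \max_{u\in\mathcal U}|\langle w(a_u),z\rangle|\Big\}.
\]
It satisfies $N\le\|\cdot\|_2$. For a standard Gaussian vector $g$, Lemma \ref{top} gives
\begin{equation}\label{mean}
\Ex N(g)\le\Ex\|W^Tg\|_{q,s}+\sqrt{2\log(2|\mathcal U|)}\le C_q\big(r+\sqrt{\log(1/\delta)}\big).
\end{equation}

\begin{lemma}\label{key}
On the event of Lemma \ref{net}, $\|v\|_{q,s}\le4N(Av)+\frac25s^{1/q-1}\|v\|_1$ for all $v\in\R^p$.
\end{lemma}
\begin{pf}
By homogeneity, assume $\max(\|v\|_q,s^{1/q-1}\|v\|_1)=1$. The claim is clear if $N(Av)\ge1$. Otherwise, the minimizer $z'$ in the definition of $N(Av)$ has $\|z'\|_2\le1$, and
\[
v=W^T(Av-z')+(W^Tz'+Ev),
\]
where the last bracket lies in $\mathcal T$. So some $u\in\mathcal U$ has $d:=\|v-u\|_{q,s}\le N(Av)+1/60$. Since $a_u$ is $s$-sparse, H\"older's inequality and Lemma \ref{dual} give
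\[
\|v\|_{q,s}\le\langle a_u,u\rangle+d\le\langle a_u,v\rangle+2d\le3N(Av)+\rho s^{1/q-1}\|v\|_1+\tfrac1{30}.
\]
The bound $v_{s+1}^\sharp\le\|v\|_1/s$ implies, for every $v$,
\begin{equation}\label{stechkin}
\|v\|_q\le\|v\|_{q,s}+s^{1/q-1}\|v\|_1 .
\end{equation}
With our normalization, the right side of \eqref{stechkin} is at least $1$. As $\rho\le1/3$, we get $\frac{29}{30}\|v\|_{q,s}\le3N(Av)+\frac{11}{30}s^{1/q-1}\|v\|_1$, and the claim follows.
\end{pf}

We now use $N$ in the penalized recovery of \cite{juditsky2011}, drawing $\mathcal U$ independently of the noise:
\begin{equation}\label{est2}
\tilde\beta\in\mathop{\arg\min}_{\beta\in\R^p}\ \|\beta\|_1+8s^{1-1/q}N(\bar y-A\beta).
\end{equation}

\begin{theorem}\label{lq}
Let $y=f+\xi$. Under the assumptions of this section, \eqref{est2} is computed in time $\exp(C_qr^2)\le\exp(C_qs^{2/q}L^2)$ and does not use $\sigma$. With probability at least $1-\delta$, for all $f\in\R^n$, $\beta\in\R^p$ and $1\le t\le q$,
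\[
\|\tilde\beta-\beta\|_t\le\frac{C_qs^{1/t-1/q}}\theta\bigg(\|X\beta-f\|_n+\sigma\frac{s^{1/q}\big(\sqrt L+L/c_0\big)+\sqrt{\log(1/\delta)}}{\sqrt n}\bigg)+Cs^{1/t-1}\sigma_s(\beta)_1 .
\]
\end{theorem}
\begin{pf}
Work on the event of Lemma \ref{net}. Put $h=\tilde\beta-\beta$, $N_0=N(\bar y-A\beta)$ and $N_1=N(\bar y-A\tilde\beta)$. Then $N(Ah)\le N_0+N_1$, and by optimality
\begin{equation}\label{opt}
\|\tilde\beta\|_1-\|\beta\|_1\le8s^{1-1/q}(N_0-N_1).
\end{equation}
Splitting the coordinates into the $s$ largest entries of $\beta$ and the rest gives
\[
\|h\|_1\le2s^{1-1/q}\|h\|_{q,s}+2\sigma_s(\beta)_1+\|\tilde\beta\|_1-\|\beta\|_1
\le16s^{1-1/q}N_0+\tfrac45\|h\|_1+2\sigma_s(\beta)_1,
\]
where we used Lemma \ref{key} and \eqref{opt}. Hence $\|h\|_1\le80s^{1-1/q}N_0+10\sigma_s(\beta)_1$.

By \eqref{opt} again, $4N_1\le4N_0+\frac12s^{1/q-1}\|h\|_1$. Lemma \ref{key} and \eqref{stechkin} then give $\|h\|_q\le8N_0+2s^{1/q-1}\|h\|_1$. Interpolating between $\ell_1$ and $\ell_q$,
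\[
\|h\|_t\le Cs^{1/t-1/q}N_0+Cs^{1/t-1}\sigma_s(\beta)_1 .
\]
Finally, $\theta N_0\le\|X\beta-f\|_n+N(\xi)/\sqrt n$. Since $N$ is $1$-Lipschitz, \eqref{mean} and Gaussian concentration give $N(\xi)\le C_q\sigma(r+\sqrt{\log(1/\delta)})$ with probability at least $1-\delta/2$.
\end{pf}

If $f=X\beta^*$ with $\beta^*$ $s$-sparse and $c_0\gtrsim\sqrt L$, the $\ell_t$ error is of order $s^{1/t}\lambda_0/\theta$. This covers the condition $SRE(q,s_q,c_0)$ of \cite[Proposition 3]{zhou2021}, which is used there as a sufficient condition for the Slope bounds, because $s_q^{1-1/q}\ge s^{1-1/q}\sqrt L$.

The estimator $\tilde\beta$ also supplies a center for Section 2, so no prior bound on $\beta^*$ is needed.

\begin{cor}\label{cor}
Under the assumptions of this section, there is an estimator $\hat\beta$ computed in time $\exp(C_qs^{2/q}\log^2(p)\log(2L))$ such that, for every $\beta^*\in\R^p$, with probability at least $1-2\delta$,
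\[
\|X(\hat\beta-\beta^*)\|_n^2\le C\lambda^2s/\theta+C\lambda\sigma_s(\beta^*)_1,
\]
where $\lambda$ is given in \eqref{est}.
\end{cor}
\begin{pf}
Use \eqref{est} with $b_0=H_s(\tilde\beta)$ and $R=C_qs\sqrt L\lambda/\theta$. For $C_q$ large enough, Theorem \ref{lq} and Lemma \ref{thr} give $\|b_0-\beta^*\|_1\le R/2+C\sigma_s(\beta^*)_1$. If $\|b_0-\beta^*\|_1\le R$, apply Theorem \ref{pred}. Otherwise $\|b_0-\beta^*\|_1\le2C\sigma_s(\beta^*)_1$, and we apply \eqref{basic}, whose proof did not use the radius. For the running time, note that $\mu s\le s^{1/q}$ and $I\le C_q\log(2L)$.
\end{pf}

\section{Matching Lower Bounds}

\subsection{Over all estimators}

Let $s\le p/2$ and $\max_j\|Xe_j\|_n\le1$. By \cite[Theorem 7.1]{bellec2018}, every estimator has $\ell_t$ error at least of order $s^{1/t}\lambda_0$ at some $s$-sparse vector, with probability bounded below by a positive constant. So Theorem \ref{lq} is minimax optimal on each design for which $\theta\gtrsim1$ and $c_0\gtrsim\sqrt L$. Taking $t=2$ and an orthogonal design shows that the prediction rate $s\lambda_0^2$ is also optimal over our class.

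We next show that the term $L/c_0$ cannot be dropped from Theorem \ref{lq}. The example has a small RE constant, $s$ polylogarithmic in $p$, and parameter vectors that are not exactly sparse. It borrows the idea of subsampling at dyadic rates from \cite{indyk2005}.

\begin{proposition}\label{log}
Fix $2<q<\infty$, $c_0\ge2$ and $B\ge1$. There is $c_1=c_1(q,c_0,B)>0$ such that, for arbitrarily large $s$, some design satisfying $SRE(q,s,c_0)$ has
\[
\inf_{\hat\beta}\sup_{\beta^*\in\R^p}P\Big(\|\hat\beta-\beta^*\|_q\ge\frac{c_1\sigma s^{1/q}\log p}{\theta_q(s,c_0)\sqrt n}+Bs^{1/q-1}\sigma_s(\beta^*)_1\Big)\ge\frac12 .
\]
\end{proposition}
\begin{pf}
Let $\epsilon$ be a small power of two, chosen below, and let $s$ be a large power of two. Put $K=\epsilon s$, $\eta=K^{1/q-1/2}$, $\ell=\lceil s^{1-2/q}/\epsilon\rceil$, $d=2^\ell$ and $\mu=s^{1/q-1}/(1+c_0)$. By \cite[Theorem 4.2]{litvak2005}, for large $d$ there is a $d\times d^2$ matrix $\Phi$ with entries $\pm1$ such that every $x\in\R^d$ can be written as
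\begin{equation}\label{quot}
x=\Phi u\qquad\text{with}\qquad\|u\|_1\le C\big(\|x\|_\infty+\|x\|_2/\sqrt\ell\big).
\end{equation}

\emph{The design.} Index the coordinates by the field with $d$ elements. For $j\in\{1,2,4,\dots,K\}$, fix a set $F_j$ of $d/j$ field elements. Let $\pi$ range, with multiplicity, over the $d^2$ preimages of $F_j$ under affine maps of the field. The events $\{i\in\pi\}$ are pairwise independent with probability $1/j$, so $\pi$ meets any given $j$-set with probability at least $1/2$. Hence
\begin{equation}\label{hash}
\avg_\pi\|x_\pi\|_\infty\ge x_j^\sharp/2,\qquad\avg_\pi\|x_\pi\|_2^2=\|x\|_2^2/j .
\end{equation}
Consider the vectors $(x,u)$, $u=(u_{j,\pi})$, that satisfy $\Phi u_{j,\pi}=4j^{1/q}x_\pi/(\mu d^2)$ for all $j$ and $\pi$. Split each entry of $u$ into $d$ equal parts, which preserves $\|u\|_1$. The resulting vectors form a subspace $V\subset\R^p$ with $d\le p\le d^6$. On $V$, by \eqref{hash} and for large $s$,
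\[
\mu\|u\|_1\ge2\sum_jj^{1/q}x_j^\sharp\ge2\|x\|_{q,K},\qquad\|u\|_q\le d^{1/q-1}\|u\|_1\le\tfrac18\mu\|u\|_1 .
\]
Also $\|x\|_q\le\|x\|_{q,K}+\eta\|x\|_2$. So $\|v\|_q\le\eta\|x\|_2+\frac58\mu\|v\|_1$ for $v=(x,u)\in V$. For a general $v=(x,u)\in\R^p$, let $v^\perp$ be its component orthogonal to $V$. Applying the last bound to $v-v^\perp$ gives
\[
\|v\|_q\le\eta\|x\|_2+3\sqrt p\|v^\perp\|_2+\tfrac58\mu\|v\|_1 .
\]
Let $n=d+p$, $\chi=1/(4\sqrt p)$ and $Xv=\chi\sqrt n\,(\eta x,3\sqrt p\,v^\perp)$. The columns are normalized, and the last display gives $\theta_q(s,c_0)\ge\chi/4$.

\emph{The prior.} Divide the $d$ coordinates into $s$ equal blocks, and let $\omega$ have one uniformly random entry $\pm1$ in each block. Put $Q=2d/s$ and $a=\sigma\sqrt{\log Q/(8n)}/(\chi\eta)$. Take $\beta^*=(a\omega,u)\in V$, with $u$ supplied by \eqref{quot}. By \eqref{hash} and $q>2$,
\[
\sigma_s(\beta^*)_1\le\|u\|_1\le\frac{Ca}\mu\sum_jj^{1/q}\Big(1+\sqrt{\frac s{j\ell}}\Big)\le\frac{C_qa}\mu(\epsilon s)^{1/q}.
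\]
We choose $\epsilon$ so small that this gives $Bs^{1/q-1}\sigma_s(\beta^*)_1\le as^{1/q}/8$.

The mutual information between $\omega$ and $y$ is at most $\|X\beta^*\|_2^2/(2\sigma^2)=s\log Q/16$. An estimate with $\ell_q$ error below $as^{1/q}/4$ has fewer than $s/2$ coordinates with error at least $a/2$. Its signed largest entry in each block therefore identifies $\omega$ on more than half of the blocks. A fixed guess does so with probability at most $2^sQ^{-s/2}$. By Fano's inequality, the success probability is at most
\[
\frac{s\log Q/16+\log2}{s\log Q/2-s\log2}<\frac12 .
\]
Finally, $\log Q$, $\eta^{-2}$ and $\log p$ are of the same order, and $1/\chi\ge1/(4\theta_q(s,c_0))$. Thus $as^{1/q}/8\ge c_1\sigma s^{1/q}\log p/(\theta_q(s,c_0)\sqrt n)$.
\end{pf}

\subsection{Over fast algorithms}

In sparse PCA with a negative spike, one observes $Z\in\R^{n\times d}$. Under the null, the rows are independent $N(0,I_d)$. Under the alternative, $\omega$ is uniform among the vectors in $\{0,\pm1\}^d$ with $s$ non-zero entries, and given $\omega$ the rows are independent $N(0,I_d-\gamma\omega\omega^T/s)$.

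\begin{hypothesis}\label{hyp}
Let $0<a'<a<1$, $d=s^3$, $n=\lceil s^{2-a}\rceil$ and $0<\gamma=\gamma_s\le1-1/s$. No randomized test running in time $\exp(s^{a'})$ has both error probabilities tending to zero as $s\to\infty$.
\end{hypothesis}

This hypothesis is unproved. It is the trade-off predicted by the low-degree method in \cite{ding2021,ding2024}; see \cite{buhai2024,kelner2024} for $\gamma$ near one. We also need the following known bound.

\begin{lemma}[{\cite[Theorem 1]{raskutti2010}}]\label{rwy}
Let $X$ have independent $N(0,\Sigma)$ rows with $\max_j\Sigma_{jj}\le1$. With probability at least $1-Ce^{-cn}$,
\[
\|\Sigma^{1/2}v\|_2\le4\|Xv\|_n+36\sqrt{\log p/n}\,\|v\|_1\qquad\text{for all }v\in\R^p.
\]
\end{lemma}

Fix $2<q<\infty$ and $0<\epsilon<2/q$. Let $\mathcal G_s$ be the class of regression problems with $n=\lceil s^{2-2/q+\epsilon/2}\rceil$, $s\le p\le s^3$, $s$-sparse $\beta^*$ and known $\sigma$, whose design has independent $N(0,\Sigma)$ rows, independent of $\xi$, for an unknown $\Sigma$ satisfying
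\begin{equation}\label{class}
\Sigma\preceq I_p/2,\qquad\|v\|_q\le3\|\Sigma^{1/2}v\|_2\quad\text{for all }v.
\end{equation}
Here $s^{1-1/q}/\sqrt n\le s^{-\epsilon/4}$. By Lemma \ref{rwy} and a $\chi^2$ bound on the column norms, these designs satisfy $SRE(q,s,\log p)$ with $\theta_q(s,\log p)\ge1/24$, with probability tending to one. The results of Section 3 therefore apply to them with the optimal rates.

\begin{theorem}\label{hard}
Assume Hypothesis \ref{hyp}, and put $r_0=\sigma s^{1-1/q-\epsilon}/\sqrt n$. No algorithm running in time $\poly(n,p)\exp(s^{2/q-\epsilon})$ achieves $\|\hat\beta-\beta^*\|_q\le r_0$ with probability tending to one uniformly over $\mathcal G_s$. The same is true of the guarantee $\|X(\hat\beta-\beta^*)\|_n\le r_0$.
\end{theorem}
\begin{pf}
Suppose first that an algorithm has the prediction guarantee. Minimize $\|\beta\|_1$ subject to $\|X(\beta-\hat\beta)\|_n\le r_0$. When $\beta^*$ is feasible, the error $h$ of the minimizer satisfies $\|h\|_1\le2s^{1-1/q}\|h\|_q$ and $\|Xh\|_n\le2r_0$. The SRE condition then gives $\|h\|_q\le48r_0$. So it suffices to rule out $\ell_q$ error $48r_0$.

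\emph{The test.} Put
\[
d=s^3,\qquad\tau=s^{-2/q},\qquad t=\lceil s^{2/q-\epsilon}\rceil,\qquad\gamma=\frac{\tau s}{1+\tau s},\qquad\sigma^2=\frac1{1+\tau t}.
\]
For large $s$ we have $\gamma\le1-1/s$. Under the alternative, the rows of $Z$ have precision matrix $\Theta=I_d+\tau\omega\omega^T$. For every set $T$ of $t$ columns and every $e\in\{\pm1\}^T$, run the algorithm on
\[
y=Z_Te/\sqrt t,\qquad X=Z_{T^c}/\sqrt2,
\]
stopping it at its time limit. Let $b=H_s(\hat\beta)$, extended by zero on $T$, or $b=0$ if there is no output. Reject the null if some run gives $b\ne0$ with $\|Zb\|_n\le\frac12\|b\|_2$. There are at most $(2d)^t$ runs, so for large $s$ the total time is at most $\exp(s^{a'})$ with $a'=2/q-3\epsilon/4$. On the other hand, $n=\lceil s^{2-a}\rceil$ with $a=2/q-\epsilon/2>a'$.

\emph{The null.} Since $s\log d=o(n)$, a standard Gaussian $n\times d$ matrix $G$ satisfies, with probability tending to one,
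\begin{equation}\label{rip}
\tfrac12\|v\|_2<\|Gv\|_n\le2\|v\|_2\qquad\text{for all non-zero $2s$-sparse }v .
\end{equation}
Under the null $Z=G$, and on this event the test does not reject.

\emph{The alternative.} Condition on $\omega$. Fix a $t$-set $T$ in its support, take $e=\omega_T$, and write $\omega'=\omega_{T^c}$. One response $y_i$ and the corresponding row $z$ of $Z_{T^c}$ have joint density proportional to $e^{-F/2}$, where
\[
F=y_i^2+\|z\|_2^2+\tau\big(\sqrt t\,y_i+\langle\omega',z\rangle\big)^2
=\frac{\big(y_i+\sigma^2\tau\sqrt t\,\langle\omega',z\rangle\big)^2}{\sigma^2}+\|z\|_2^2+\sigma^2\tau\langle\omega',z\rangle^2 .
\]
Hence $y=X\beta^*+\xi$ with independent $N(0,\sigma^2I_n)$ noise, and
\[
\beta^*=-\sqrt2\,\sigma^2\tau\sqrt t\,\omega',\qquad(2\Sigma)^{-1}=I+\sigma^2\tau\omega'\omega'^T .
\]
With $k=s-t$, we have $(2\Sigma)^{-1/2}=I+(\sqrt{1+\sigma^2\tau k}-1)\omega'\omega'^T/k$. The $\ell_2\to\ell_q$ norm of this matrix is at most $1+\sqrt\tau\,k^{1/q}\le2$. So \eqref{class} holds, and this problem belongs to $\mathcal G_s$.

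Now $\|\beta^*\|_q\asymp\tau\sqrt t\,s^{1/q}\asymp s^{-\epsilon/2}$, whereas $r_0\le s^{-5\epsilon/4}$. With probability tending to one, therefore,
\[
\|b-\beta^*\|_q\le2\|\hat\beta-\beta^*\|_q=o(\|\beta^*\|_q).
\]
The vector $b-\beta^*$ is $2s$-sparse, and $\beta^*$ has $k\ge s/2$ non-zero entries of equal size. H\"older's inequality thus gives $\|b-\beta^*\|_2=o(\|\beta^*\|_2)$. Viewing $\omega'$ as a vector of $\R^d$, we also have
\[
\|\Theta^{-1/2}\omega'\|_2\le\sqrt{s/(1+\tau s)}+\sqrt t=o(\sqrt s).
\]
As $\Theta^{-1/2}$ is a contraction, these bounds give $b\neq0$ and $\|\Theta^{-1/2}b\|_2=o(\|b\|_2)$. Finally, $Z=G\Theta^{-1/2}$ with $G$ standard Gaussian, and $\Theta^{-1/2}b$ is $2s$-sparse. By \eqref{rip}, $\|Zb\|_n=o(\|b\|_2)$, so the test rejects. This contradicts Hypothesis \ref{hyp}.
\end{pf}

\section{Restricted Eigenvalue Conditions}

We now look more closely at the condition $(R_\infty)$ used for prediction.

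\begin{proposition}
For given $\theta$ and $\mu$, condition $(R_\infty)$ can be checked by solving $p$ convex feasibility problems. If $\|Xe_j\|_n=1$ for all $j$ and $|\langle Xe_i,Xe_j\rangle|/n\le\mu$ for $i\ne j$, it holds with $\theta=1$.
\end{proposition}
\begin{pf}
By Lemma \ref{dual}, $(R_\infty)$ implies that vectors $w(e_1),\dots,w(e_p)$ with the stated properties exist. The converse follows from $v_j=\langle w(e_j),Av\rangle+\langle e_j-A^Tw(e_j),v\rangle$. For the second claim, take $w(e_j)=Ae_j$.
\end{pf}

When $\mu s$ is large, $(R_\infty)$ does not imply identifiability. For example, let $n$ be a power of four and let $X$ join $\sqrt nI_n$ with the Walsh--Hadamard sign matrix. This design has coherence $n^{-1/2}$, and its kernel contains vectors with $2\sqrt n$ non-zero entries. Theorem \ref{pred} still applies for every $s$.

For Gaussian designs, it is enough to bound the diagonal of the precision matrix. When the covariates have equal variances, this amounts to bounding the variance inflation factors $\Sigma_{jj}(\Sigma^{-1})_{jj}$.

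\begin{theorem}\label{gauss}
Let $X$ have independent $N(0,\Sigma)$ rows, independent of $\xi$, where $\Sigma$ is unknown, $\max_j\Sigma_{jj}\le1/2$ and $\max_j(\Sigma^{-1})_{jj}\le\kappa$. Let $n\ge CsL$. There is an estimator $\hat\beta$, computed in time
\[
\log(2+\|y\|_2/\sigma)\cdot\exp\Big(C\Big(1+\frac{\kappa s^2\log^2p}n\Big)\log(p)\log(\kappa s)\Big),
\]
such that for every $s$-sparse $\beta^*$, with probability at least $1-\delta-Ce^{-cn}$ and with $\lambda$ as in \eqref{est},
\[
\|X(\hat\beta-\beta^*)\|_n^2\le C\sqrt\kappa\,\lambda^2s,\qquad\|\Sigma^{1/2}(\hat\beta-\beta^*)\|_2^2\le C\kappa\lambda^2s .
\]
\end{theorem}
\begin{pf}
Note that $\kappa\ge2$ and $\|v\|_\infty\le\sqrt\kappa\|\Sigma^{1/2}v\|_2$. By Lemma \ref{rwy}, $(R_\infty)$ holds with $\theta=1/(4\sqrt\kappa)$ and $\mu=36\sqrt{\kappa\log p/n}$. Standard bounds on Gaussian singular values and a union bound over supports show that the columns are normalized and that
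\begin{equation}\label{sparse}
\|\Sigma^{1/2}v\|_2\le2\|Xv\|_n\qquad\text{for all $3s$-sparse }v.
\end{equation}
These statements hold together with probability at least $1-Ce^{-cn}$. We work on this event and on \eqref{event}. With $M=s/\theta$, every $2s$-sparse $v$ then satisfies $\|v\|_1\le M\|Xv\|_n$.

We first shrink the radius in stages. Start from $b_0=0$ and $R=M(\|y\|_n+\lambda\sqrt s)$. This radius is valid because $\|X\beta^*\|_n\le\|y\|_n+\Gamma$. In one stage, build $\mathcal L$ with $I=\lceil\log_2(4M)\rceil$, and let $b_1$ minimize $\|y-Xb\|_n$ over $\mathcal L$. For $b\in\mathcal L$, put $x=\|X(b_1-\beta^*)\|_n$ and $x'=\|X(b-\beta^*)\|_n$. Optimality gives $x^2\le x'^2+2\Gamma(x+x')$, so $x\le x'+2\Gamma$. Since $x'\le\|b-\beta^*\|_1$, Theorem \ref{list} yields
\[
\|b_1-\beta^*\|_1\le M\Big(\frac{12s\lambda}\theta+\frac R{4M}+\lambda\sqrt s\Big)\le13M^2\lambda+\frac R4 .
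\]
As long as $R\ge52M^2\lambda$, we may therefore replace $(b_0,R)$ by $(b_1,R/2)$. After $O(\log(2+\|y\|_2/\sigma))$ stages we have $R<52M^2\lambda$.

Now apply Theorem \ref{pred}, with $I=O(\log M)$. This proves the first bound, and \eqref{size} gives the running time. In the notation of that proof, we also have $D+\hat D\le Cs\lambda/\theta$. By \eqref{transfer} and \eqref{sparse},
\[
\|\Sigma^{1/2}h\|_2\le\Ex\|\Sigma^{1/2}h'\|_2\le2\|Xh\|_n+2(D+\hat D)/\sqrt s\le C\lambda\sqrt s/\theta,
\]
which is the second bound.
\end{pf}

Let $n=\lceil s^{2-a}\rceil$ with $0<a<1$, let $p\le s^3$, and let $\kappa=9$. Theorem \ref{gauss} gives squared prediction error $O(\sigma^2sL/n)$ in time $\exp(s^{a+o(1)})$, up to the factor $\log(2+\|y\|_2/\sigma)$. Conversely, \eqref{class} implies $(\Sigma^{-1})_{jj}\le9$. Apply Theorem \ref{hard} with $2/q=a+\epsilon/2$, for any small $\epsilon>0$. Under Hypothesis \ref{hyp}, time $\exp(s^{a-\epsilon/2})$ does not suffice even for squared prediction error $\sigma^2s^{-3\epsilon}$.

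\section{Conclusion}

Under $SRE(q,s,c_0)$ with $2<q<\infty$ and $c_0\ge2$, the optimal powers of $s$ for prediction and for $\ell_q$ estimation can be reached in time $\exp(s^{2/q}\polylog p)$. If Hypothesis \ref{hyp} holds, the power $1-1/q$ obtained in \cite{zhou2021} is the best possible in time $\exp(s^{2/q-\epsilon})$. Two questions remain open. The first is whether the dependence on the initial radius can be removed from the exponent in Theorem \ref{pred} for all designs. The second is whether the term $L/c_0$ in Theorem \ref{lq} is needed when $p$ is polynomial in $s$.

\end{document}
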